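# Technical Note: The Depth of Trees Grown from Optimum Splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every division of the classes at a node is allowed, the entropy criterion halves the node as nearly as it can, and the gini criterion detaches the largest class. How deep is the tree if such optimum splits are repeated until each leaf holds one class? We answer this for the Tsallis impurities of fixed order $q>0$, which include entropy ($q=1$) and gini ($q=2$). With $J$ classes, the worst mean depth is asymptotic to $\log_2J$ for $q\le1$, to $J/2$ for $q\ge2$, and to $[1-(q-1)/\log_2(2^{q-1}-1)]\log_2J$ in between. The mean depth is within a constant factor of the least possible, for all $J$ and all class proportions, exactly when $1\le q<2$.

**Keywords:** Trees, Splits, Tsallis entropy, Huffman trees

## 1. Introduction

Breiman (1996) compared splitting criteria by finding the split each would choose if all splits were available. He showed that, for a concave impurity function, nothing is gained by dividing a class between the two children. He then found that gini detaches the largest class, whereas entropy and twoing make the children as nearly equal in size as possible. He warned that with many classes gini's splits may be too unbalanced. His results concern a single node. Here we measure what the imbalance costs over the whole tree.

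Let the classes have positive proportions $\mathbf p=(p_1,\dots,p_J)$, $J\ge2$. We use the impurity functions

$$\phi_q(\mathbf p)=\frac{1-\sum_jp_j^q}{q-1},\qquad q>0$$

(Tsallis, 1988). Gini is $\phi_2$, and entropy is the limit $\phi_1$. This family has been used for growing trees by Maszczyk and Duch (2008), Wang, Song and Xia (2015), and Balcan and Sharma (2024).

A node is a set of classes. An *optimum split* is a division of this set into two nonempty parts that gives the greatest decrease in impurity. An *optimum-split tree* uses an optimum split at every node with more than one class, with ties broken in any way. Its *mean depth* $L$ is the average number of splits met by an instance.

Take logarithms to base 2, and let $H=-\sum_jp_j\log p_j$. Every tree separating the classes has mean depth at least $\max(H,1)$. The shortest one, that of Huffman (1952), has mean depth at most $H+1$.

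Let $D_q(J)$ be the supremum of $L$ over all $\mathbf p$ with $J$ classes and all optimum-split trees. Put $\gamma(1)=1$ and

$$\gamma(q)=1+\frac{q-1}{\log\big(1/(2^{q-1}-1)\big)},\qquad 1<q<2.$$

**THEOREM 1** *For fixed $q$, as $J\to\infty$,*

$$D_q(J)=\begin{cases}(1+o(1))\log J,&0<q\le1,\\ (\gamma(q)+o(1))\log J,&1<q<2,\\ (J+1)/2-1/J,&q\ge2.\end{cases}$$

**THEOREM 2** *(a) Let $1\le q<2$. For every $\gamma'>\gamma(q)$ there is a $K=K(q,\gamma')$ such that every optimum-split tree has $L\le\gamma'H+K$. This is false for every $\gamma'<\gamma(q)$.*

*(b) For fixed $0<q<1$, the supremum of $L/(H+1)$ over optimum-split trees with $J$ classes is of exact order $\log J/\log\log J$.*

Thus the ratio of $L$ to the Huffman depth is bounded if and only if $1\le q<2$. The two classical criteria are the endpoints of this interval, with entropy inside it and gini outside.

The case $q=2$ of Theorem 1 follows readily from Breiman's result. The case $q=1$ is not new either. It belongs with the bounds for weight-balanced trees of Rissanen (1973) and Horibe (1977), and the entropy tree is studied as a code by Zhang, Sun and Chen (2022). Krajči et al. (2015) and Szewczyk (2026) give finer bounds for the closely related Fano code. These analyses rest on the splits being chosen for balance, which fails when $q\ne1$.

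Shih (1999), Marin et al. (2017), and Cicalese and Laber (2018) study the partitions that impurity criteria prefer at one node. Choromanska and Langford (2015) and Zhang and Gionis (2022) obtain shallow trees from restricted families of splits by building balance into the criterion. We know of no earlier determination of the depth for $q\ne1,2$.

Section 2 collects facts about a single node and settles $q=1$ and $q\ge2$. Sections 3 and 4 prove the upper bounds for $1<q<2$ and $q<1$. Section 5 gives matching examples, and Section 6 discusses the results. Some calculations are placed in the Appendix.

## 2. What Optimality Forces at a Node

For a nonempty set $C$ of classes, call $P(C)=\sum_{j\in C}p_j$ its *mass*, and let $M(C)$ be its largest $p_j$. At an internal node $t$ with children $A,B$, let $\pi=\pi_t\le1/2$ be the fraction of the mass sent to the lighter child.

The *weight* $W$ of a family of internal nodes is the sum of their masses. It is the mean number of nodes of the family met by an instance. With $h$ the binary entropy function, we have the standard identities

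$$L=\sum_tP(t),\qquad H=\sum_tP(t)h(\pi_t),\tag{2.1}$$

where the sums run over internal nodes.

In a most balanced split, the difference between the two masses is at most the mass of any class in the heavier child. Otherwise, moving that class would improve the balance.

For $q=1$ the optimum splits are the most balanced ones, and the usual charging argument applies. Since $1-h(\pi)\le1-2\pi$, (2.1) bounds $L-H$ by the sum of the mass differences. Charge the difference at $t$ to the leaf reached by taking the heavier child once and lighter children thereafter. No leaf is charged twice, so $H\le L\le H+1$. This proves both theorems for $q=1$.

From now on $q\ne1$. Put $s=q-1$ and

$$Q(C)=\sum_{j\in C}p_j^q,\quad V(C)=\frac{Q(C)}{P(C)^s},\quad \mu(C)=\frac{Q(C)}{P(C)},\quad \sigma(C)=\frac{Q(C)}{P(C)^q}.$$

Note that $\mu(C)$ is the mean of $p_j^s$ over the instances in $C$. The impurity of $C$ times its mass is $(P(C)-V(C))/s$. So an optimum split maximizes $V(A)+V(B)$ if $q>1$, and minimizes it if $q<1$. Call the optimum value $G$. Rescaling all the $p_j$ does not change the optimum splits, so at a single node we may take $P(t)=1$.

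For $q>1$,

$$V(C)\le G\quad\text{for all nonempty }C\subseteq t.\tag{2.2}$$

For $C\ne t$ this follows from optimality, and for $C=t$ from $P(A),P(B)\le P(t)$.

Given $0<\eta<1$, call $t$ *coarse* if $M(t)\ge\eta P(t)$. If $P(t)=1$ and $t$ is not coarse, both parts of a most balanced split have mass at most $(1+\eta)/2$. Comparison with that split gives

$$G\ge\Big(\frac2{1+\eta}\Big)^sQ(t)\ \text{ if }q>1,\qquad G\le\Big(\frac2{1+\eta}\Big)^sQ(t)\ \text{ if }q<1.\tag{2.3}$$

The function $k(z)=z^{-s}/s$ is convex and strictly decreasing for either sign of $s$. This yields an exchange inequality.

**LEMMA 1** *Let $(A,B)$ be an optimum split. Suppose that exchanging $E\subseteq B$ with $F\subseteq A$ leaves both children nonempty; $E$ or $F$ may be empty. With $e=P(E)-P(F)$,*

$$[Q(E)-Q(F)]\,[k(P(A)+e)-k(P(B)-e)]\le e\,[\sigma(A)-\sigma(B)].\tag{2.4}$$

**Proof:** The split maximizes $Q(A)k(P(A))+Q(B)k(P(B))$. The exchange changes this quantity by the left side of (2.4) plus

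$$Q(A)[k(P(A)+e)-k(P(A))]+Q(B)[k(P(B)-e)-k(P(B))].$$

Since $k$ is convex and $k'(z)=-z^{-q}$, the last expression is at least $-e[\sigma(A)-\sigma(B)]$. The total change cannot be positive. ■

**PROPOSITION** *Let $(A,B)$ be an optimum split.*

*(a) If $q>1$, $j\in A$ and $A\ne\{j\}$, then $P(B)\ge p_j$.*

*(b) If $q\ge2$, one child consists of a single largest class, unless $q=2$ and all classes in the node are equal. In that case all splits tie.*

The proof is in the Appendix. Part (b) extends Breiman's result on gini to all $q\ge2$.

For $q\ge2$, order the classes so that $p_1\ge\dots\ge p_J$. The tree detaches them in this order, except possibly when $q=2$ and the remaining classes are equal. On equal classes a chain has the greatest mean depth of any tree. Hence

$$L\le\sum_jp_j\min(j,J-1)\le\frac1J\sum_j\min(j,J-1)=\frac{J+1}2-\frac1J.$$

The chain on equal $p_j$ attains this value. Distinct, nearly equal $p_j$ approach it with no ties. This proves Theorem 1 for $q\ge2$.

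## 3. Between Entropy and Gini the Depth Is Logarithmic

Let $1<q<2$. Fix $0<\epsilon\le1/6$, and let $\eta\le1/12$ be as chosen in Lemma 4 below. Divide the internal nodes that are not coarse into three kinds:

- *thin*, if $\pi\le\epsilon$;
- *uneven*, if $\epsilon<\pi<1/2-\epsilon$;
- *even*, if $\pi\ge1/2-\epsilon$.

The even nodes contribute at most about $H$ to the depth, and the coarse and uneven nodes will prove negligible. The main task is to count the thin nodes, which we do with a potential function.

Put $\rho=2^s-1$, $\kappa=\log(1/\rho)$ and $\beta=s2^{s-1}/\rho$, so that $\gamma(q)=1+s/\kappa$. The Appendix shows that

$$s<\beta<1,\qquad (1+\lambda)^s-1\le\rho\lambda^\beta\quad\text{for all }\lambda>0.\tag{3.1}$$

Define

$$\Lambda(t)=\max_{\emptyset\ne C\subseteq t}\mu(C)\Big(\frac{P(C)}{P(t)}\Big)^{1-\beta},\qquad \Psi(t)=\log\min\{M(t)^s,\,162\Lambda(t)\}.$$

Then $\Lambda(t)\ge\mu(t)$. For either child $A$ we have $M(A)\le M(t)$ and $\Lambda(A)\le\Lambda(t)P(t)/P(A)$, so

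$$\Psi(A)\le\Psi(t)+\log\frac{P(t)}{P(A)}.\tag{3.2}$$

The mean drop in potential at $t$ is

$$d(t)=\Psi(t)-\frac{P(A)}{P(t)}\Psi(A)-\frac{P(B)}{P(t)}\Psi(B).$$

It is unchanged by rescaling, and (3.2) gives $d(t)\ge-h(\pi)\ge-1$. The potential is at most $0$ at the root and equals $s\log p_j$ at leaf $j$. Summing over the tree,

$$\sum_tP(t)d(t)\le sH.\tag{3.3}$$

**LEMMA 2** *At thin nodes $d(t)\ge\kappa-o(1)$, uniformly as $\epsilon\to0$.*

**Proof:** Take $P(t)=1$ and let $A$ be the lighter child. By (2.3),

$$V(B)\le\frac{Q(t)}{(1-\epsilon)^s}\le\Big(\frac{1+\eta}{2(1-\epsilon)}\Big)^sG\le(3/4)^sG.$$

So $V(A)\ge cG$, where $c=1-(3/4)^s$. Put $a=Q(A)\pi^{-\beta}$. Then $a\le\Lambda(t)$ and $a\le M(t)^s\epsilon^{1-\beta}$.

If $C\subseteq t$ has $P(C)\ge\sqrt\epsilon$, then (2.2) gives, for small $\epsilon$,

$$Q(C)P(C)^{-\beta}=V(C)P(C)^{s-\beta}\le\frac ac\Big(\frac\pi{P(C)}\Big)^{\beta-s}\le\rho a.\tag{3.4}$$

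If $P(C)<\sqrt\epsilon$, then $Q(C)P(C)^{-\beta}\le M(t)^s\epsilon^{(1-\beta)/2}$. The two cases together give $\Lambda(t)\le M(t)^s\epsilon^{(1-\beta)/2}$. For small $\epsilon$, therefore, $\Psi(t)=\log(162\Lambda(t))$.

Now let $E\subseteq B$ have mass $e$ with $0<e<\sqrt\epsilon$, so that $E\ne B$. The split $(A\cup E,B\setminus E)$ is no better than $(A,B)$, and $V(B\setminus E)\ge V(B)-Q(E)P(B)^{-s}$. Hence

$$\frac{Q(A)+Q(E)}{(\pi+e)^s}\le\frac{Q(A)}{\pi^s}+\frac{Q(E)}{P(B)^s}.$$

Put $\xi=[(\epsilon+\sqrt\epsilon)/(1-\epsilon)]^s<1$. Multiplying by $(\pi+e)^s$ and using (3.1),

$$(1-\xi)Q(E)\le Q(A)[(1+e/\pi)^s-1]\le\rho ae^\beta.$$

Together with (3.4), this covers all subsets of $B$. It follows that

$$\Lambda(B)\le\frac{\rho\,\Lambda(t)}{(1-\xi)(1-\epsilon)}.$$

Using this for $B$ and (3.2) for $A$,

$$d(t)\ge(1-\pi)\big[\kappa+\log((1-\xi)(1-\epsilon))\big]-\pi\log(1/\pi).$$

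The right side tends to $\kappa$ uniformly over $\pi\le\epsilon$. ■

A balanced split can increase $\Lambda$, which might seem to allow a fresh run of thin splits at every level. The next lemma rules this out by showing that one of the two children receives no unusually large class.

**LEMMA 3** *At even nodes $d(t)\ge0$.*

**Proof:** Take $P(t)=1$, and label the children so that $\sigma(A)\ge\sigma(B)$. Both have mass at least $1/3$. We claim that

$$M(B)^s\le18\mu(t).\tag{3.5}$$

Define $y$ by $y^s=6\mu(t)$, and call a class *small* if $p_j\le y$. By Markov's inequality, the small classes in $A$ have total mass at least $1/3-1/6=1/6$. Put $v=M(B)$, so that $v<1/12$. If $v\le y$, (3.5) holds, so suppose $v>y$.

First apply (2.4) with $E$ empty and $F$ one small class of $A$, of mass $x$. The right side is at most $0$, so $k(P(A)-x)\ge k(P(B)+x)$. Hence

$$P(A)-P(B)\le2x<2v.$$

Next let $E$ be a class of mass $v$ in $B$. Form $F$ by collecting small classes of $A$ until their mass reaches $2v$. Then $2v\le P(F)<3v$. So $e\le-v$ and $P(A)+e<P(B)-e$. In (2.4) the second factor on the left is positive, and the right side is at most $0$. Therefore

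$$v^q=Q(E)\le Q(F)\le y^sP(F)\le3vy^s,$$

which proves (3.5).

If $\Psi(t)=\log M(t)^s$, neither child has greater potential, and $d(t)\ge0$. Otherwise $\Psi(t)=\log(162\Lambda(t))$. Then (3.5) gives $\Psi(B)\le\Psi(t)-\log9$, and (3.2) gives $\Psi(A)\le\Psi(t)+\log3$. So $d(t)\ge\frac13\log9-\frac23\log3=0$. ■

An uneven split can be optimum only if it sorts the classes by size to some degree. The total information to be had about size is only logarithmic in $H$.

**LEMMA 4** *For each $\epsilon$ one can choose $\eta\le1/12$ and $K_1$, depending only on $q$ and $\epsilon$, so that $W(\text{uneven})\le K_1\log(2+H)$.*

**Proof:** By strict concavity,

$$\delta=2^s-(1/2-\epsilon)^{1-s}-(1/2+\epsilon)^{1-s}$$

lies in $(0,1)$. Choose $\eta$ so that $(2/(1+\eta))^s\ge2^s-\delta/2$. Choose $R$ so that $R^{-s}\epsilon^{-q}\le\delta/12$.

Let $t$ be uneven, with $P(t)=1$, and label the children so that $\mu(A)\ge\mu(B)$. By (2.3),

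$$(2^s-\delta/2)\mu(t)\le G=\mu(A)P(A)^{1-s}+\mu(B)P(B)^{1-s}\le(2^s-\delta)\mu(A).$$

Let $C=\{j\in t:p_j^s>R\mu(t)\}$. Then $P(C)\le1/R$, and (2.2) gives $Q(C)\le R^{-s}G\le R^{-s}\epsilon^{-s}\mu(t)$. Thus

$$\mu(A)\ge(1+\delta/4)\mu(t),\qquad Q(C)/P(A)\le(\delta/12)\mu(t).\tag{3.6}$$

These inequalities are unaffected by rescaling, so return to the original $p_j$.

Put $b=1+\delta/12$. For a random instance whose class is $j$, let $Z=\lceil\log_b(p_j^{-s})\rceil$. Then $p_j^s/b\le b^{-Z}\le p_j^s$. Consider $\min\{b^{-Z},R\mu(t)\}$. Its mean over $t$ is at most $\mu(t)$. By (3.6), its mean over $A$ is at least

$$\frac{\mu(A)-Q(C)/P(A)}b\ge(1+\delta/13)\mu(t).$$

So the distributions of $Z$ in $A$ and in $t$ are at total variation distance at least $\delta/(13R)$.

Let $I_t$ be the mutual information between $Z$ and the branch taken, given that the instance reaches $t$. By Pinsker's inequality, $I_t\ge2\epsilon(\delta/(13R))^2$ at every uneven node. By the chain rule, the sum of $P(t)I_t$ over all internal nodes is the entropy of $Z$.

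A nonnegative integer variable with mean $\bar Z$ has entropy at most that of the geometric distribution with the same mean, which is below $\log(1+\bar Z)+2$. (See Cover and Thomas, 2006, for these facts.) Since $\bar Z\le1+sH/\log b$, the lemma follows. ■

It remains to count the coarse nodes. Assign each to one of its largest classes. The nodes assigned to $j$ lie on the path to $j$, and their masses are in $(p_j,p_j/\eta]$. By part (a) of the proposition, these masses differ by at least $p_j$. So there are at most $1/\eta$ of them, and

$$W(\text{coarse})\le\sum_jp_j/\eta^2=\eta^{-2}.$$

By (2.1), $W(\text{even})\le H/h(1/2-\epsilon)$. By (3.3), Lemmas 2 and 3, and $d(t)\ge-1$,

$$(\kappa-o(1))\,W(\text{thin})\le sH+W(\text{coarse})+W(\text{uneven}).$$

Adding the four weights gives, for small $\epsilon$,

$$L\le\Big[\frac1{h(1/2-\epsilon)}+\frac s{\kappa-o(1)}\Big]H+K_2\log(2+H),$$

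where $K_2$ depends only on $q$ and $\epsilon$. The bracket tends to $\gamma(q)$ as $\epsilon\to0$. This proves the upper bound in Theorem 2(a). Since $H\le\log J$, it also proves the upper bound in Theorem 1 for $1<q<2$.

## 4. Below Entropy, Thin Splits Remove the Smallest Classes

Let $0<q<1$ and $u=1-q=-s$. Write $m(C)$ for the smallest $p_j$ in $C$, and $|C|$ for the number of classes. By concavity, $\sigma(C)\le|C|^u$.

**LEMMA 5** *There is a $c=c(q)\in(0,1/8]$ such that if $\pi_t\le1/8$ and $A$ is the lighter child, then $m(B)\ge cP(t)/|A|$.*

**Proof:** Take $P(t)=1$ and $y=m(B)$. We may assume $y<1/4$. Apply (2.4) with $E$ a class of mass $y$ and $F$ empty. Since $P(B)-y\ge5/8$ and $P(A)+y\le3/8$,

$$y^q\,\frac{(5/8)^u-(3/8)^u}u\le y\,\sigma(A)\le y|A|^u.$$

So $y|A|$ is bounded below by a positive constant. ■

Let $\epsilon<c$. We have $|A|\le J$ and $|A|\le\pi P(t)/m(t)$. At a node with $\pi\le\epsilon$, the lemma therefore gives

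$$m(B)\ge cP(t)/J,\qquad m(B)\ge(c/\epsilon)\,m(t).$$

Suppose a path takes the heavier child at $\ell\ge1$ such nodes, the first being $t_1$. Since $m$ never decreases along the path, the leaf has mass at least $(c/\epsilon)^{\ell-1}cP(t_1)/J$. Its mass is also at most $P(t_1)$. So $\ell\le1+\log(J/c)/\log(c/\epsilon)$. At least half the mass of each node goes to the heavier child, whence

$$W(\pi\le\epsilon)\le2+\frac{2\log(J/c)}{\log(c/\epsilon)}.\tag{4.1}$$

By (2.1), the other nodes have weight at most $H/h(\epsilon)\le H/\epsilon$. Taking $\epsilon=(\log J)^{-1/2}$ for large $J$ gives

$$L\le O(\log J/\log\log J)+H\sqrt{\log J}.$$

This proves the upper bound in Theorem 2(b).

For Theorem 1, fix $\epsilon$ and $\eta$. Use as potential the Rényi entropy $u^{-1}\log\sigma(t)$, which is at most $\log J$ at the root and is $0$ at the leaves. With $P(t)=1$,

$$P(A)\sigma(A)+P(B)\sigma(B)=G\le Q(t)=\sigma(t).$$

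By Jensen's inequality, the mean drop in potential is nonnegative at every node. By (2.3), it is at least $\log(2/(1+\eta))$ at nodes that are not coarse. These nodes therefore have weight at most $\log J/\log(2/(1+\eta))$.

Assign each coarse node with $\pi>\epsilon$ to one of its largest classes. The nodes assigned to $j$ have masses in $(p_j,p_j/\eta]$, and each has at most $1-\epsilon$ times the mass of the preceding one. Their weight is at most $p_j/(\eta\epsilon)$. With (4.1), we obtain

$$L\le\frac{\log J}{\log(2/(1+\eta))}+\frac1{\eta\epsilon}+2+\frac{2\log(J/c)}{\log(c/\epsilon)}.$$

Divide by $\log J$, let $J\to\infty$, and then let $\epsilon,\eta\to0$. Equal proportions give $L\ge H=\log J$, so Theorem 1 holds for $q<1$.

## 5. Specific Worst Cases

A *block of size $n$* is a set of $n$ equal classes with total mass $1$. We leave the masses unnormalized. The Appendix verifies that in both examples, for large $T$, the splits described are the unique optimum splits.

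**The case $1<q<2$.** Fix $0<r<\rho$. Let $n_1=1$ and $n_{i+1}=\lceil r^{-1/s}n_i\rceil$, so that $\log n_T=(T/s)\log(1/r)+O(1)$. Take blocks of sizes $n_1,\dots,n_T$. Add a *bulk* of total mass $T^2$, made of $n\ge T^{2+3/s}n_T$ equal classes. Given $J$, take $T$ as large as possible and put all remaining classes in the bulk. Then

$$T\sim\frac{s\log J}{\log(1/r)},\qquad\log n\sim\log J.$$

The tree detaches blocks $1,2,\dots,T$ in turn. The bulk, which holds a fraction $1-o(1)$ of the mass, is then at depth $T$. It needs on average at least $\log n$ further splits. Hence

$$L\ge\Big(1+\frac s{\log(1/r)}-o(1)\Big)\log J.$$

Letting $r\uparrow\rho$ completes the proof of Theorem 1. Since $H\le\log J$, it also shows that the constant in Theorem 2(a) cannot be lowered.

**The case $q<1$.** Let $N=\lceil(5T^3/u)^{1/u}\rceil$. Take one class of mass $T^3$, and blocks of sizes $N,N^2,\dots,N^T$. Given $J$, take the largest $T$ with $2N^T\le J$, and enlarge the last block to make $J$ classes in all. Then $T$ is of order $\log J/\log\log J$.

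The tree detaches blocks $T,T-1,\dots,1$ in turn. So the large class lies at depth $T$, although it holds a fraction at least $1-T^{-2}$ of the mass. Thus

$$L\ge T(1-T^{-2}),\qquad H\le h(T^{-2})+T^{-2}\log J\to0.$$

This completes the proof of Theorem 2.

## 6. Discussion and Conclusions

The tree can be too deep for two different reasons. For $q\ge2$ the criterion removes one class at a time. For $q<1$ it may work through many groups of very rare classes before reaching a class that holds nearly all the data. For $1\le q<2$ it loses at most a constant factor.

The asymptotic factor grows slowly at first. At $q=1.25$, $1.5$, $1.75$ and $1.9$, $\gamma(q)$ is about $1.10$, $1.39$, $2.36$ and $5.34$. As $q\uparrow2$ it is asymptotic to $1/(2(2-q))$. The number $2^{q-1}-1$ in the formula has a simple meaning. If two blocks have values of $Q$ in the ratio $1:r$, adding the second to the first increases $V$ exactly when $r>2^{q-1}-1$. The worst case is a long sequence of blocks that just fail to merge.

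Breiman proposed look-ahead for choosing among the many nearly optimum entropy splits. When all splits are available, look-ahead can save at most one level of mean depth, since $L\le H+1$. The same holds for twoing, which has the same optimum splits.

The model is exact when a categorical input has one value per class and all subsets of its values are searched. With restricted splits the upper bounds need not hold, and the results say nothing about accuracy. They are also asymptotic, and the examples use very many classes. We do not know whether Theorem 2(a) holds with $\gamma'=\gamma(q)$ when $1<q<2$.

## Appendix

**Proof of the proposition:** Write $A=\{j\}\cup E$ with $j\notin E\ne\emptyset$. Put $x=p_j$, $e=P(E)$ and $y=P(B)$. By optimality, $X=V(A)+V(B)-V(\{j\})-V(E\cup B)$ is nonnegative. Expanding,

$$X=-x^q[x^{-s}-(x+e)^{-s}]+Q(E)[(x+e)^{-s}-(y+e)^{-s}]+Q(B)[y^{-s}-(y+e)^{-s}].\tag{A.1}$$

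Let $f(z)=z[1-(1+e/z)^{-s}]$. This is increasing, because $1-(1+v)^{-s}$ is concave in $v$ and vanishes at $0$. The first term of (A.1) is $-f(x)$. The third is at most $f(y)$, since $Q(B)\le y^q$. If $y<x$, the second term is negative and $X<0$, a contradiction. This proves (a).

For (b), let $j$ be a largest class and suppose it is not alone in its child. By (a), $y\ge x$, so the coefficients of $Q(E)$ and $Q(B)$ in (A.1) are nonnegative. Substituting $Q(E)\le x^se$ and $Q(B)\le x^sy$ gives

$$X\le x^s\big\{[(x+e)^{1-s}-x^{1-s}]-[(y+e)^{1-s}-y^{1-s}]\big\}\le0,$$

since $z^{1-s}$ is convex for $s\ge1$. So equality holds throughout, and every class in $B$ has mass $x$. If $y=x$, then $B$ is a single largest class. If $y>x$, every class in $E$ also has mass $x$, and strict convexity excludes $s>1$. When $s=1$ and all classes have mass $x$, every split has $V(A)+V(B)=2x$. ■

**Derivation of (3.1).** Let $\psi(\lambda)=(1+\lambda)^s-1$ with $0<s<1$. Then

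$$\frac{\psi(\lambda)}{\lambda\psi'(\lambda)}=\frac{(1+\lambda)-(1+\lambda)^{1-s}}{s\lambda}.$$

The numerator on the right is strictly convex and vanishes at $0$. So the ratio increases strictly from $1$ to $1/s$, and $\lambda\psi'/\psi$ decreases strictly from $1$ to $s$. Its value at $\lambda=1$ is $\beta$. Hence $s<\beta<1$, and $\psi(\lambda)\lambda^{-\beta}$ has its maximum, $\rho$, at $\lambda=1$.

**Verification of the examples.** Let $t$ be a node from which a block is claimed to be detached, and let $S=P(t)$. Lay the classes along $[0,S]$ in decreasing order of $p_j^s$, each on an interval of length $p_j$. The block occupies $[0,1]$.

Let $w(z)$ be the value of $p_j^s$ at position $z$. Multiplying $w$, $Q$ and $V$ by a common constant, assume $w=1$ on $[0,1]$. Elsewhere $w<1$. Put $\Gamma(z)=\int_0^zw$ and

$$g_1(z)=\Gamma(z)z^{-s},\qquad g_2(z)=[\Gamma(S)-\Gamma(z)](S-z)^{-s},\qquad g=g_1+g_2.$$

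If the lighter part $C$ of a split has mass $z\le S/2$, then $Q(C)\le\Gamma(z)$, and

$$V(C)+V(t\setminus C)=Q(C)[z^{-s}-(S-z)^{-s}]+\Gamma(S)(S-z)^{-s}.$$

This is at most $g(z)$ if $q>1$, and at least $g(z)$ if $q<1$. At $z=1$, equality holds exactly when $C$ is the block. It suffices to show that $z=1$ is the unique maximizer of $g$ on $(0,S/2]$ in the first example, and the unique minimizer in the second.

*First example.* Here $S$ is an integer in $[T^2,2T^2]$. Let

$$\tau_l=(l+1)^s-l^s=\int_0^1s(l+z)^{s-1}\,dz.$$

The integrand is log-convex in $l$, so $\tau_l$ is too. Since $\tau_0=1$ and $\tau_1=\rho$, we get $\tau_l\ge\rho^l$. Also $\tau_l\ge s/S$ for $l<S$.

For $l\ge1$, $w$ is constant on $(l,l+1)$. It is at most $r^l$ if the interval is a block, and at most $T^{-3}$ if it lies in the bulk. For large $T$ it is at most $(r/\rho)\tau_l$ in both cases. Summing, and using the concavity of $z^s$ between integers, gives $\Gamma(z)\le1+(r/\rho)(z^s-1)$ for $z\ge1$. Therefore

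$$g_1(z)\le1-(1-r/\rho)(1-z^{-s})\quad(z\ge1),\qquad g_1(z)=z^{1-s}\quad(z\le1).$$

So $g_1(z)\le g_1(1)-c_0\min(|z-1|,1)$, where $c_0>0$ depends only on $q$ and $r$.

Since $\Gamma(S)\le1+1/(1-r)$, both $g_2$ and its Lipschitz constant on $[0,S/2]$ are $O(S^{-s})$. Hence $|g_2(z)-g_2(1)|\le O(S^{-s})\min(|z-1|,1)$. For large $T$, $g(z)<g(1)$ whenever $z\ne1$.

*Second example.* Here $T^3<S\le2T^3$. Beyond $1$ we have $w\le\nu=N^{-u}$, and $2\nu S<u$. For $1<z\le S/2$,

$$g_1(z)\ge z^u\ge1+uS^{u-1}(z-1).$$

On this range $\Gamma(S)-\Gamma(z)\le\nu(S-z)$, so $g_2$ has Lipschitz constant at most $2\nu S^u<uS^{u-1}$. Thus $g(z)>g(1)$. For $z<1$,

$$g_1(z)=z^{1+u}>1-2(1-z),\qquad g_2(z)\ge g_2(1)+(1-z)(S-1)^u.$$

So $g(z)>g(1)$ as soon as $(S-1)^u\ge2$. ■

## References

Balcan, M.-F. & Sharma, D. (2024). "Learning accurate and interpretable tree-based models," arXiv:2405.15911.

Breiman, L. (1996). "Technical note: Some properties of splitting criteria," Machine Learning 24, 41–47.

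Choromanska, A. & Langford, J. (2015). "Logarithmic time online multiclass prediction," Advances in Neural Information Processing Systems 28.

Cicalese, F. & Laber, E. (2018). "Approximation algorithms for clustering via weighted impurity measures," arXiv:1807.05241.

Cover, T.M. & Thomas, J.A. (2006). "Elements of Information Theory," 2nd edition, Wiley.

Horibe, Y. (1977). "An improved bound for weight-balanced tree," Information and Control 34, 148–151.

Huffman, D.A. (1952). "A method for the construction of minimum-redundancy codes," Proc. IRE 40, 1098–1101.

Krajči, S., Liu, C.-F., Mikeš, L., & Moser, S.M. (2015). "Performance analysis of Fano coding," Proc. IEEE International Symposium on Information Theory.

Marin, D., Tang, M., Ben Ayed, I., & Boykov, Y. (2017). "Kernel clustering: density biases and solutions," arXiv:1705.05950.

Maszczyk, T. & Duch, W. (2008). "Comparison of Shannon, Renyi and Tsallis entropy used in decision trees," Proc. ICAISC 2008, 643–651, Springer.

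Rissanen, J. (1973). "Bounds for weight balanced trees," IBM Journal of Research and Development 17, 101–105.

Shih, Y.-S. (1999). "Families of splitting criteria for classification trees," Statistics and Computing 9, 309–315.

Szewczyk, K. (2026). "A Gallager-type redundancy bound for binary Shannon-Fano coding," arXiv:2607.04192.

Tsallis, C. (1988). "Possible generalization of Boltzmann-Gibbs statistics," Journal of Statistical Physics 52, 479–487.

Wang, Y., Song, C., & Xia, S.-T. (2015). "Unifying decision trees split criteria using Tsallis entropy," arXiv:1511.08136.

Zhang, G. & Gionis, A. (2022). "Regularized impurity reduction: Accurate decision trees with complexity guarantees," arXiv:2208.10949.

Zhang, S., Sun, J., & Chen, S. (2022). "Constrained optimal querying: Huffman coding and beyond," arXiv:2210.04013.
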